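# A note on the worst-case sparsity threshold for the blind deconvolution of multiple sparse signals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider $N$ inputs $x_n\in\mathbb R^L$, each with at most $T$ nonzero entries, observed through circular convolution with an unknown invertible filter. For random supports and signs, Cosse 2017 [1] states a recovery guarantee in the range $T^2\lesssim N\lesssim L$, which allows $T$ close to $\sqrt L$. This note determines how much sparsity can be tolerated without the randomness. We assume exact rational data and a solution that is unique up to shift and scale.

Under the randomized exponential time hypothesis, no polynomial-time algorithm recovers all such inputs, even to 5% accuracy, once $T$ may grow faster than $\log L$. The hard instances satisfy the deterministic hypotheses of [1], with any $5T^2\le N\le L$. They also have a *rigid pair*, that is, two inputs whose supports determine the filter up to scale.

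Conversely, for prime $L$, every instance with a rigid pair and $T<\frac14\log_2L$ is solved in deterministic polynomial time. The threshold for this class is therefore of order exactly $\log L$. If either the rigid pair or primality is dropped, $T\le \log L/(3\log\log L)$ still suffices for large $L$, with a randomized algorithm in the second case.

**Keywords:** Blind deconvolution, Sparsity, Lower bounds, Exponential time hypothesis, Sparse rational functions.

## 1. INTRODUCTION

We study the multichannel problem

$$\begin{aligned}\text{find}\quad& h,\ x_1,\dots,x_N\in\mathbb R^L\\ \text{subject to}\quad& y_n=h*x_n,\quad \|x_n\|_0\le T,\qquad n=1,\dots,N,\end{aligned}\tag{1}$$

where convolution is circular and $\hat h$ does not vanish. We write $T_n$ for the support of $x_n$ and $g$ for the inverse of $h$, so that $x_n=g*y_n$.

Building on the linearization of Ling et al. 2016 [2], Cosse 2017 [1] considers the program

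$$\text{minimize}\ \sum_n\|f*y_n\|_1\qquad\text{subject to}\quad w(f)=1,\tag{2}$$

where $w$ is a linear functional with $w(g)\neq0$. Theorem 1.1 of [1] states that (2) solves (1) when the supports and signs are random, $T^2\lesssim N\lesssim L$, and

$$R:=\frac{\sup_{n,k}|\hat x_n[k]|^2}{\inf_k\sum_n|\hat x_n[k]|^2}=\mathcal O(1/N).\tag{3}$$

The magnitudes of the entries are otherwise unrestricted. Ahmed 2018 [3] observes that the proof uses further assumptions. Nothing below relies on that proof.

Later guarantees are also probabilistic, as is the earlier one of Wang et al. 2016 [4]. In particular, the nonconvex methods of Li et al. 2018 [5], Qu et al. 2019 [6] and Shi et al. 2019 [7] allow a constant fraction of nonzero entries, given polynomially many random inputs. Deterministic identifiability conditions appear in Li et al. 2015 [8] and Mulleti et al. 2020 [9], but they do not come with polynomial-time recovery.

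In [1], randomness serves to prove that the constraint matrix restricted to the support, $A_T$, is injective, and to bound a dual certificate. One might hope to replace it by assuming injectivity, uniqueness and (3). We show that this would lower the tractable sparsity to $\log L$, whatever the algorithm.

### 1.1 Deterministic instances

An instance consists of $T$ and $y_1,\dots,y_N\in\mathbb Q^L$. Polynomial time refers to its bit size. An *equalizer* is a nonzero $f\in\mathbb R^L$ such that $\|f*y_n\|_0\le T$ for all $n$. The instance is *identifiable* if (1) has a solution and every equalizer is a scaled shift of $g$.

For an identifiable instance, consider the rational linear system

$$\operatorname{supp}(f*y_n)\subseteq T_n,\qquad n=1,\dots,N.\tag{4}$$

Its solutions form a subspace contained in finitely many lines, so they form the line $\mathbb Rg$. Thus $A_T$ is injective whenever $w(g)\ne0$, and we may take $g$ and the $x_n$ to be rational.

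We say that two inputs form a *rigid pair* if their two conditions in (4) already force $f\in\mathbb Rg$. This is the conclusion of Lemma 2.1 in [1], applied to those two inputs. When $N=2$ it follows from identifiability.

### 1.2 Sparse interpolation and sparse multiples

Exhaustive search over supports costs $L^{\mathcal O(T)}$. The closest better algorithm we know is that of Grigoriev et al. 1994 [10]. It finds a sparse representation of one black-box rational function, with a dependence on $T$ of the form $T^{\mathcal O(T)}$. It does not treat circular convolution or many inputs. Giesbrecht et al. 2012 [11] study sparse multiples of a polynomial, with algorithms that are polynomial for constant sparsity, and conjecture hardness in general. We are not aware of an earlier determination of the worst-case threshold for (1).

### 1.3 Main Result

The randomized exponential time hypothesis (rETH) asserts that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $m$ variables in time $\mathcal O(2^{cm})$. We say that $x'$ recovers $x=(x_1,\dots,x_N)$ to 5% if $\|x'-\tilde x\|_2\le0.05\|\tilde x\|_2$, where $\tilde x$ is obtained from $x$ by a common shift and a nonzero scaling.

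**Theorem 1.1.** *Assume rETH, and let $\tau(L)/\log L\to\infty$. No randomized polynomial-time algorithm recovers $x$ to 5%, with probability at least $2/3$, on every identifiable instance that has a rigid pair and satisfies*

$$T\le\tau(L),\qquad 5T^2\le N\le L,\qquad R\le\frac2N,\qquad \frac{\max_k|\hat h[k]|}{\min_k|\hat h[k]|}\le2 .$$

*This remains true if $L$ is restricted to primes and $N\in[5T^2,L]$ is prescribed by any efficiently computable rule.*

**Theorem 1.2.** *For every $N$, an identifiable instance can be solved exactly, up to shift and scale, in polynomial time in each of the following cases.*

*(a) $L$ is prime, there is a rigid pair, and $16^T<L$.*

*(b) $L$ is prime and $(10T^2)^T<L$.*

*(c) There is a rigid pair and $(10T^2)^T<L$.*

*The algorithms for (a) and (b) are deterministic. The algorithm for (c) succeeds with probability at least $2/3$.*

Under rETH, Theorem 1.1 and case (a) match up to constants. For large $L$, the size condition in (b) and (c) holds when $T\le\log L/(3\log\log L)$.

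Program (2) is exact on every identifiable instance for a suitable $w$. Indeed, take $w(f)=\sum_n\langle\operatorname{sign}x_n,f*y_n\rangle$. The objective is then at least $1$, a multiple of $g$ attains this value, and equality implies (4). Theorem 1.1 therefore says that a successful normalization cannot in general be computed in polynomial time, even with full access to the data.

### 1.4 Why it works

For the lower bound, we use Bluestein's chirp identity [12]. Convolution with a chirp evaluates a polynomial $G$, built from the filter, along a geometric progression. Each root of $G$ on the progression produces a zero in the output. A root stands for a true literal, and one input checks each clause. The inputs need only $\mathcal O(m)$ nonzero entries for $m$ variables, which is what makes the bound tight. Encoding a choice by the roots of a polynomial goes back at least to Vardy 1997 [13].

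For the upper bound, a dilation of $\mathbb Z_L$ turns circular convolution into polynomial multiplication. This is the rectification principle of Bilu et al. 1998 [14]. The cross relation of Xu et al. 1995 [15] then gives the power series $x_2/x_1$. The main step is to show that, given this series, $x_1$ is described by at most $4T$ letters from an alphabet of size four. Case (c) uses instead the random separation method of Cai et al. 2006 [16].

## 2. PROOF OF THEOREM 1.1

Let $\delta_t$ denote the unit impulse at $t$. The theorem follows from the next proposition.

**Proposition 1 (Reduction).** *Let $\Phi$ be a 3-CNF formula with $m$ variables and at most $m^2$ clauses. Let $T=10m$ and $5T^2\le N\le L$. In time polynomial in $L$ one can construct $y_1,\dots,y_N\in\mathbb Q^L$ with the following property. If $\Phi$ has exactly one satisfying assignment, then the instance is identifiable, has a rigid pair, and satisfies the bounds on $R$ and $\hat h$ in Theorem 1.1. Moreover,*

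$$\|x_n-(\delta_0-\tfrac\beta8\delta_1)\|_1\le0.003\quad\text{for all }n,\tag{5}$$

*where $\beta\in\{0,1\}$ is the value of the first variable.*

We use two published results.

- Calabro et al. 2008 [17]: if 3-SAT for formulas with at most one satisfying assignment has randomized $\mathcal O(2^{\varepsilon m})$ algorithms for all $\varepsilon>0$, then rETH fails.
- Impagliazzo et al. 2001 [18]: for each $\varepsilon>0$, a 3-CNF formula can be written, in time $2^{\varepsilon m}\mathrm{poly}(m)$, as an equivalent disjunction of at most $2^{\varepsilon m}$ 3-CNF formulas on the same variables, each with $\mathcal O_\varepsilon(m)$ clauses.

Suppose that an algorithm as in Theorem 1.1 exists, and fix $\varepsilon>0$. Given a formula with at most one satisfying assignment, apply [18]. For large $m$, each resulting formula has at most $m^2$ clauses and at most one satisfying assignment. Choose a prime $L\in[2^{\varepsilon m},4\cdot2^{\varepsilon m}]$. For large $m$ we have $T=10m\le\tau(L)$ and $5T^2\le L$. Run the algorithm, cut off at its time bound, on each instance given by Proposition 1.

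Let $E_\beta$ consist of $N$ copies of $\delta_0-\frac\beta8\delta_1$. On a satisfiable formula, a successful output spans a line within angle $\arcsin0.05+\arcsin0.003<0.06$ of a shift of $E_\beta$. Any shift of $E_0$ and any shift of $E_1$ span lines at angle at least $\arctan(1/8)>0.12$. The output therefore determines $\beta$.

Repeat with each variable placed first, amplify by majority vote, and check the resulting assignment. This decides the original formula in time $2^{\mathcal O(\varepsilon m)}$, where the constant depends only on the algorithm. Since $\varepsilon$ is arbitrary, [17] contradicts rETH. It remains to prove Proposition 1.

### 2.1 Chirps and templates

We identify vectors with polynomials in $z$. Put $q=1000$ and

$$a_j=8q^j,\qquad c_j=8^{-j}q^{-j(j+1)/2},\qquad j\in\mathbb Z .$$

To a polynomial $f=\sum_uf_uz^u$ associate $G_f(\zeta)=\sum_uf_uq^{-u(u-1)/2}\zeta^u$. Expanding the exponent of $c_{j-u}$ gives

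$$\sum_uf_u\,c_{j-u}=c_j\,G_f(a_j).\tag{6}$$

A *template* of length $P$ divides the positions $0,\dots,P-1$ into *filler* positions and *blocks*. Each block is an interval carrying prescribed entries. There are at least $m$ filler positions at each end and between consecutive blocks.

For $\eta>0$, the template defines a polynomial $p_\eta$. Its coefficient at a filler position $i$ is $\eta^i$. Its coefficient at a block position is $\eta^P$ times the prescribed entry.

Let $f$ have degree $e$, with $f_0\neq0$. An index $t$ is *exposed* if $t$ or $t-e$ is a filler position. It is *interior* if $t-e,\dots,t$ lie in one block. We call $\eta$ *good for $f$* if $(fp_\eta)[t]\ne0$ at every exposed $t$.

**Lemma 2.1.** *All but at most $2P^2$ values of $\eta$ are good for $f$. If $e\le m$, and $fp_\eta$ vanishes at exactly $Z$ interior indices, then*

$$\|fp_\eta\|_0\le P+e-Z,\tag{7}$$

*with equality when $\eta$ is good for $f$.*

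*Proof.* There are at most $2P$ exposed indices. At each one, $(fp_\eta)[t]$ is a polynomial in $\eta$ of degree at most $P$. It is nonzero because it contains the term $f_0\eta^t$ or the term $f_e\eta^{t-e}$. This proves the first claim.

Now let $e\le m$ and $0\le t<P+e$. If $t\ge P$, then $t-e$ is a filler position. If $t<e$, then $t$ is a filler position. If $t$ and $t-e$ both lie in blocks, they lie in the same block, since different blocks are more than $m$ apart. So each of the $P+e$ indices is exposed or interior, and (7) follows together with its equality case. □

### 2.2 Proof of Proposition 1

Name the variables $\xi_0,\dots,\xi_{m-1}$. Let $a_{2i}$ represent $\xi_i$, and let $a_{2i+1}$ represent $\neg\xi_i$. Add the $m$ clauses $\xi_i\vee\neg\xi_i$ to $\Phi$. Satisfying assignments now correspond exactly to the $m$-element sets $S\subseteq\{a_0,\dots,a_{2m-1}\}$ that meet every clause.

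Take $y_1=\delta_0$. The other observations are polynomials $p_\eta$ of three types.

- **Type A.** There are no blocks, and $P=T-m$. Use $2P^2+1$ distinct values of $\eta$.
- **Type B.** There are two blocks, both equal to $(c_{-m},\dots,c_{2m-1})$, and $P=T+m$. Use $2P^2+1$ distinct values of $\eta$.
- **Type C.** There is one observation for each clause, with $P=T-m+1$. It has a block $(c_{j-m},\dots,c_j)$ for each literal $a_j$ of the clause.

The blocks and required fillers take $9m$ positions in type B and at most $7m+3$ in type C, so they fit. The number of observations is at most $405m^2+m+3\le5T^2$. Add further observations of type A until there are $N$. All values of $\eta$ are taken from $\{1/(q^{4m^2}+i):0\le i<N\}$. The construction takes polynomial time.

**The candidate filters.** For an $m$-element set $S$ of literals, define $g_S$ by

$$G_{g_S}(\zeta)=\prod_{a\in S}(1-\zeta/a).$$

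Its $u$-th coefficient is $(-1)^uq^{u(u-1)/2}$ times the $u$-th elementary symmetric function of the numbers $1/a$. We use the bound

$$\sum_{0\le i_1<\dots<i_u}\rho^{i_1+\dots+i_u}\le\rho^{u(u-1)/2}(1-\rho)^{-u}.\tag{8}$$

Taking $\rho=1/q$, and using $a\le q^{2m}$ for the lower bound, gives

$$q^{-2m^2}\le|g_S[u]|\le7^{-u},\qquad 0\le u\le m.$$

Block entries are at most $8^m$. An exposed coefficient of $g_Sp_\eta$ therefore consists of a lowest-order term $g_S[u]\eta^i$ and a remainder of modulus at most $2\cdot8^m\eta^{i+1}$. Since $\eta\le q^{-4m^2}$, it is nonzero. Thus every $\eta$ we use is good for every $g_S$.

**Every equalizer comes from a satisfying assignment.** Let $f$ be an equalizer. Since $y_1=\delta_0$, it has at most $T$ nonzero entries. Two cyclically consecutive support points are therefore at least $L/T\ge5T$ apart. After a shift, $f$ is a polynomial with $f_0\ne0$ and degree $e\le L-5T$. All its circular convolutions with the $y_n$ are then polynomial products.

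By Lemma 2.1, some observation of type A has $\eta$ good for $f$. Its exposed indices are $[0,P-1]\cup[e,e+P-1]$, so $P+\min(e,P)\le T=P+m$. As $P>m$, this forces $e\le m$.

Next take an observation of type B with $\eta$ good for $f$. Let $r$ be the number of roots of $G_f$ among the $a_j$ with $e-m\le j<2m$. By (6) and (7), the product has $T+m+e-2r$ nonzero coefficients. Since $r\le e\le m$, this is at most $T$ only if $r=e=m$. Hence $f=f_0\,g_S$ for some $m$-element set $S$ of literals.

Finally, for a clause $C$, the product with its type C observation has $T+1-|C\cap S|$ nonzero coefficients. So $S$ meets every clause.

**Identifiability and the rigid pair.** Suppose that $S$ is the unique satisfying assignment. By (6) and (7), $g_S$ is an equalizer. By the previous step, every equalizer is a scaled shift of it. Put $g=g_S$ and $x_n=g*y_n$. We check below that $g$ is invertible, so the instance is identifiable.

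Consider $y_1$ together with any observation of type B. If $f$ satisfies their two conditions in (4), then $f$ is supported on $[0,m]$. By (6), $G_f$ also vanishes on $S$. Thus $f\in\mathbb Rg$, and the pair is rigid.

**The spectra.** The set $S$ contains one number from each pair $\{a_{2i},a_{2i+1}\}$. Applying (8) with $\rho=q^{-2}$ gives $|g[u]|\le7^{-u}/q$ for $u\ge2$. We also have $|g[1]+\beta/8|\le1/(7q)$. Hence

$$\|g-(\delta_0-\tfrac\beta8\delta_1)\|_1\le10^{-3}.$$

Moreover $\|y_n-\delta_0\|_1\le11m\,8^mq^{-4m^2}\le10^{-3}$, and (5) follows.

With the unnormalized Fourier transform, all the numbers $|\hat g[k]|$ and $|\hat x_n[k]|$ lie in $[0.872,1.128]$. So $g$ is invertible, the range of $|\hat h|$ is less than $2$, and $R\le(1.128/0.872)^2/N<2/N$. This proves Proposition 1 and Theorem 1.1. □

## 3. PROOF OF THEOREM 1.2

Each algorithm produces polynomially many candidates $f$ and tests whether they are equalizers. By identifiability, any candidate that passes gives the solution. It is therefore enough to show that one of them is correct.

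In (a) and (c) we try all ordered pairs of inputs. We may thus assume that inputs 1 and 2 form a rigid pair and that $x_1\neq0$.

**Lemma 3.1.** *For a rigid pair, each solution of $z_1*y_2=z_2*y_1$ equals $(f*y_1,f*y_2)$ for a unique $f$. If also $\operatorname{supp}z_n\subseteq T_n$ for $n=1,2$, then $(z_1,z_2)$ is a multiple of $(x_1,x_2)$.*

*Proof.* A common zero of $\hat y_1$ and $\hat y_2$ would give a real $f\neq0$ with $f*y_1=f*y_2=0$. This $f$ is not a multiple of $g$, because $x_1\ne0$, and that contradicts rigidity. The first claim now follows frequency by frequency. The second is rigidity. □

**Lemma 3.2 (Dirichlet).** *Let $L$ be prime, let $Q$ be a positive integer, and let $A\subset\mathbb Z_L$ satisfy $Q^{|A|}<L$. Then for some $\lambda\ne0$, the set $\lambda A$ lies in an arc of length less than $2L/Q$.*

*Proof.* Two of the $L$ points $(\lambda a/L\bmod1)_{a\in A}$ lie in the same box of side $1/Q$. Take the difference of their values of $\lambda$. □

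The map $t\mapsto\lambda t$ preserves convolution and sparsity. In (a) and (b) we try every $\lambda\ne0$ and analyze only the one given by Lemma 3.2.

We expand rational functions as Laurent series at $z=0$. For such a series $\mu$ and a finite-dimensional space $V$ of Laurent polynomials, put

$$Y_\mu(V)=\bigcup_{v\in V}\operatorname{supp}(\mu v),\qquad V^{(i)}=\{v\in V:(\mu v)[i]=0\}.$$

The set $Y_\mu(V)$ is bounded below. If $i\in Y_\mu(V)$, then $V^{(i)}$ is a proper subspace of $V$.

These objects can be computed efficiently. We will have $\mu=b/a$, with exponents of size $\mathcal O(L)$ and $\deg a<L$. We translate each $V$ so that its exponents lie in $[0,L)$, and abandon the computation if this is impossible. That never happens along the computations used in the proofs.

Beyond the last exponent of $bv$, the coefficients of $\mu v$ obey a recurrence of order less than $L$. So $L$ consecutive zeros there end the series. The first $\mathcal O(T)$ elements of $Y_\mu(V)$ can thus be read from $\mathcal O(TL)$ coefficients, each of polynomial bit size. Every space below is obtained from at most $\mathcal O(T)$ monomials by at most $\mathcal O(T)$ linear equations in these coefficients, so it too has polynomial bit size.

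### 3.1 Proof of (a)

Apply Lemma 3.2 to $T_1\cup T_2$ with $Q=4$. After a shift, $x_1$ and $x_2$ are polynomials of degree less than $L/2$.

By linear algebra, find a nonzero pair $(a,b)$ of polynomials of degree less than $L/2$ with $a*y_2=b*y_1$. Such a pair exists, since $(x_1,x_2)$ is one. Cancelling $h$ and comparing degrees gives $ax_2=bx_1$ in $\mathbb Q[z]$. In particular $a\ne0$, and we have computed

$$\mu=b/a=x_2/x_1 .$$

A *state* is a pair $(V,i)$, where $i$ is a cursor. Its *next position* $\pi$ is the least element of $Y_\mu(V)$ that is at least $i$, or $\infty$ if there is none. States are built by four operations, of which the last three require finite next positions:

- **start** creates $(\mathbb Q\cdot1,-\infty)$;
- **keep** replaces $(V,i)$ by $(V,\pi+1)$;
- **cancel** replaces $(V,i)$ by $(V^{(\pi)},\pi+1)$;
- **merge** replaces $(V,i)$ and $(V',i')$ by $(V+z^{\pi-\pi'}V',\pi)$.

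**Lemma 3.3 (Short description).** *Some expression with at most $4T$ operations produces a state whose space is spanned by a shift of $x_1$.*

*Proof.* We maintain a list of states $(V_c,i_c)$ and integer shifts $s_c$ with three properties:

1. every element of $z^{s_c}V_c$ is supported in $T_1$;
2. $x_1\in\sum_cz^{s_c}V_c$;
3. if $j\in Y_\mu(V_c)$ and $j<i_c$, then $s_c+j\in T_2$.

Begin with one start for each point of $T_1$, with that point as its shift. As long as $t=\min_c(s_c+\pi_c)$ is finite, proceed as follows.

*If two states $c,c'$ attain the minimum, merge them.* Since $s_{c'}=s_c+\pi_c-\pi_{c'}$, the new space, shifted by $s_c$, is the sum of the two shifted spaces. Each position before $t$ in either support was already behind the corresponding cursor. So all three properties persist.

*If only one state $c$ attains it and $t\in T_2$, apply keep.* The three properties clearly persist.

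*If only one state $c$ attains it and $t\notin T_2$, apply cancel.* For $c'\ne c$ we have $t\notin s_{c'}+Y_\mu(V_{c'})$. Indeed, positions behind the cursor of $c'$ lie in $T_2$, and all its other positions exceed $t$. Writing $x_1=\sum_cz^{s_c}v_c$, we get

$$0=x_2[t]=(\mu v_c)[\pi_c].$$

Hence property 2 persists, and so do the other two.

The value of $t$ never decreases, and it increases after each keep. There are therefore at most $|T_2|$ keeps. Each cancel lowers the total dimension, so there are at most $|T_1|$ cancels. There are $|T_1|$ starts and fewer than $|T_1|$ merges. The process thus ends after at most $4T$ operations, with every $\pi_c$ infinite.

By property 2, some final space $V_c$ is nonzero. For $v\in V_c$, the pair $(z^{s_c}v,\ z^{s_c}\mu v)$ is supported in $(T_1,T_2)$, by properties 1 and 3. It also satisfies the cross relation. By Lemma 3.1 it is a multiple of $(x_1,x_2)$. The operations that built this state form the required expression. □

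The shifts $s_c$ appear only in the analysis. An expression is evaluated from $\mu$ alone. In postfix notation it is a word of length at most $4T$ on four letters, and there are at most $2\cdot256^T\le2L^2$ such words.

Evaluate all of them. For each resulting nonzero space, take a nonzero element $v$. If $\mu v$ terminates, solve $f*y_1=v$ and $f*y_2=\mu v$ modulo $z^L-1$. By Lemmas 3.1 and 3.3, one of these candidates is a scaled shift of $g$. □

### 3.2 Proof of (b)

Some $\hat y_n[0]$ is nonzero, since otherwise a constant vector would be a noninvertible equalizer. Number this input 1. The vector $x_1$ is rational and nonzero, with fewer than $L$ nonzero entries. Since $1+z+\dots+z^{L-1}$ is irreducible, the other Fourier coefficients of $x_1$ are also nonzero. So $y_1$ is invertible, and we can compute $M_n=y_n*y_1^{-1}$, which satisfies $x_n=M_n*x_1$.

Apply Lemma 3.2 to $T_1$ with $Q=10T^2$. After a shift, $x_1$ is a polynomial of degree at most $\ell=\lfloor L/(5T^2)\rfloor$. Note that $\ell\ge2$.

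**Lemma 3.4.** *For each $n$, one can compute a rational function $\mu_n$ such that $\tilde x_n:=\mu_nx_1$ is a Laurent polynomial with at most $T$ terms that reduces to $x_n$ modulo $z^L-1$.*

*Proof.* Find $t_0$ and a nonzero polynomial $a$ of degree at most $\ell$ such that $b=a*M_n$ vanishes on $[t_0-(T+1)\ell,\ t_0+\ell]$. This requires solving $L$ linear systems. A solution exists with $a=x_1$, because $x_n$ has at least $L/T-1\ge(T+2)\ell+1$ consecutive zeros.

For any solution, $a*x_n=b*x_1$ vanishes on $[t_0-T\ell,\ t_0+\ell]$. We claim that $x_n$ vanishes on $[t_0-\ell,\ t_0-1]$.

Otherwise, start at a support point in this interval and move left through $T_n$, in steps of length at most $\ell$, for as long as possible. After at most $T-1$ steps we reach $t'\ge t_0-T\ell$ with no support point in $[t'-\ell,t'-1]$. If $j$ is the lowest exponent of $a$, then

$$(a*x_n)[t'+j]=a_j\,x_n[t']\ne0.$$

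This is a contradiction, and the claim follows.

Both $b$ and $x_n$ therefore lift to Laurent polynomials $\tilde b$ and $\tilde x_n$ with exponents in $[t_0,\ t_0+L-\ell-1]$. The products $a\tilde x_n$ and $\tilde bx_1$ agree modulo $z^L-1$ and have exponents in $[t_0,\ t_0+L-1]$. They are thus equal, and we take $\mu_n=\tilde b/a$. □

We now search a tree whose nodes are lists $(V_1,\dots,V_C)$ of nonzero spaces. A node is *correct* if it satisfies properties 1 and 2 of Lemma 3.3 for some shifts $s_c$. The root consists of $T$ copies of $\mathbb Q\cdot1$, and it is correct.

Suppose first that $|Y_{\mu_n}(V_1)|\le T$ for all $n$. Take a nonzero $v\in V_1$ and test $f=v*y_1^{-1}$. At a correct node, $v$ remains nonzero modulo $z^L-1$. The identity $x_1\cdot(\mu_nv)=\tilde x_nv$ shows that $\mu_nv$ reduces to $f*y_n$. So $f$ is an equalizer.

Otherwise, choose $n$ with $|Y_{\mu_n}(V_1)|>T$. Let $Y_c$ consist of the first $T+1$ elements of $Y_{\mu_n}(V_c)$, or of all its elements if there are fewer. The children of the node are obtained in two ways:

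- replace two spaces $V_c,V_{c'}$ by $V_c+z^{i-i'}V_{c'}$, where $i\in Y_c$ and $i'\in Y_{c'}$;
- replace one space $V_c$ by $V_c^{(i)}$, defined using $\mu_n$, where $i\in Y_c$, and delete it if it is zero.

A correct node has a correct child. If two of the sets $s_c+Y_c$ intersect, a child of the first kind is correct. Suppose they are disjoint, and consider the $T+1$ smallest elements of $\bigcup_c(s_c+Y_{\mu_n}(V_c))$. Whenever such an element lies in $s_c+Y_{\mu_n}(V_c)$, it lies in $s_c+Y_c$. It therefore belongs to exactly one of these sets. At least one of the $T+1$ elements, say $t=s_c+i$, is outside the support of $\tilde x_n$. Writing $x_1=\sum_cz^{s_c}v_c$, we get $(\mu_nv_c)[i]=\tilde x_n[t]=0$. So a child of the second kind is correct.

The number of spaces plus their total dimension starts at $2T$ and decreases at every step. Each node has at most $T^2(T+1)^2\le4T^4$ children. The tree thus has $\mathcal O((2T^2)^{4T})=\mathcal O(L^4)$ nodes. Following correct children leads to an equalizer. □

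### 3.3 Proof of (c)

Shift so that $x_1[0]\ne0$. Draw $E_1,E_2\subseteq\mathbb Z_L$ by including each point independently with probability $\rho=1/(8T^3)$. Then solve the least squares problem

$$\begin{aligned}\text{minimize}\quad&\|z_1\|_2^2+\|z_2\|_2^2\\ \text{subject to}\quad& z_1*y_2=z_2*y_1,\quad z_1[0]=1,\quad\operatorname{supp}z_n\subseteq E_n .\end{aligned}\tag{9}$$

Let $\Sigma=T_1\cup T_2$ and $\Sigma'=\Sigma+\Sigma-\Sigma$, so that $|\Sigma'|\le8T^3$. The event that $E_n\cap\Sigma'=T_n$ for $n=1,2$ has probability at least

$$\rho^{2T}(1-\rho)^{16T^3}\ge\tfrac1{16}(2T)^{-6T}\ge\tfrac1{16}L^{-3}.$$

On this event, split any feasible $z$ as $z'+z''$, where $z_n'$ is supported in $T_n$ and $z_n''$ is supported outside $\Sigma'$. The vector $z_1'*x_2-z_2'*x_1$ is supported in $\Sigma+\Sigma$. The corresponding vector for $z''$ is supported outside $\Sigma+\Sigma$. Their sum is zero, so both vanish.

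By Lemma 3.1, $z'=(x_1,x_2)/x_1[0]$. This vector is feasible and orthogonal to $z''$, so it is the unique minimizer of (9). It determines $f$ by Lemma 3.1. Repeating the trial $32L^3$ times gives success probability at least $2/3$. □

## 4. CONCLUSION

The guarantee stated in [1] allows nearly $\sqrt L$ nonzero entries for random inputs. Under rETH, its deterministic hypotheses allow no polynomial-time method to go beyond order $\log L$, even when uniqueness is promised. For prime lengths and identifiable instances with a rigid pair, this order is attained.

Three questions remain open.

- We do not know whether the factor $\log\log L$ in Theorem 1.2(b) and (c) is necessary, or what the threshold is when both primality and the rigid pair are dropped.
- Theorem 1.1 uses $N\ge5T^2$, as in the regime of [1]. We have not proved the same tight bound for a fixed number of inputs.
- The hard inputs have nonzero entries of very different sizes, which (3) permits. The lower bound does not address inputs whose nonzero entries are all comparable.
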